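# Terminal traces and polar sets for nondegenerate stochastic control problems with discontinuous terminal cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite horizon stochastic control problems with bounded Lipschitz coefficients and running cost, a uniformly elliptic controlled diffusion, and a bounded Borel terminal cost. Every bounded solution of the Hamilton-Jacobi-Bellman equation is shown to have nontangential terminal limits outside a polar set, and to be the value function of this trace. The value function is the largest bounded solution whose trace does not exceed the cost. For a lower semicontinuous cost, it is the only bounded solution whose trace equals the cost. We then consider the infimum of the Hausdorff dimensions of nonpolar sets, over all systems in $\mathbb R^N$ with ellipticity ratio $K$. For fixed $N$ and $K\to\infty$, it is equivalent to $c_NK^{-1/2}\log K$, with $c_N$ explicit.

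**Keywords:** stochastic control; occupational measures; discontinuous cost; Fatou theorem; Hausdorff dimension.

**AMS MSC 2020:** 93E20; 49L25; 35K55; 60G44; 28A78.

## 1 Introduction

Occupational measures turn a stochastic control problem into a linear problem on a compact convex set (see [6], [14]). The linear problem makes sense for discontinuous costs. Goreac and Serea [15] prove dynamic programming principles for its value, as a step towards characterizing the discontinuous value function by an equation. For first-order problems with lower semicontinuous (l.s.c.) cost, a uniqueness theorem is due to Barron and Jensen [4] and Frankowska [13]. In the second-order case, the results of [14] and [15] require semicontinuity and identify the value as an extremal super- or subsolution.

When the diffusion is uniformly elliptic, the whole difficulty lies in the terminal condition. Prescribing it almost everywhere is not enough, because the terminal state can have a singular law [10]. The relevant negligible sets are the *polar* sets, which no controlled trajectory reaches at the terminal time with positive probability. Two questions follow. In what sense does a solution have terminal values that determine it? How small can a nonpolar set be?

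For linear equations, the first question is governed by the doubling property of parabolic measure (cf. [20]). Linearizing a nonlinear equation gives limits almost everywhere for a single measure, which depends on the solution; see [9] for the elliptic case, and [3] for boundary estimates for fully nonlinear parabolic equations. The second question has been approached by covering the set with balls and adding barriers. If $K$ is the ellipticity ratio, sets of dimension less than $1/K$ are shown to be negligible in [21], which extends [16]; see also [18]. The best exponent for a single ball is the anomalous exponent of [19], [1] and [2]. It lies between $N/K$ and $1+(N-1)/K$.

This paper addresses both questions for uniformly elliptic systems with bounded Lipschitz coefficients and running cost. Section 2 recalls the linear formulation. Section 3.1 gives a doubling property for arbitrary adapted controls. In section 3.2 we deduce that every bounded solution has a nontangential trace outside a polar set and is the value function of that trace. This characterizes the value function for every bounded Borel terminal cost, and gives existence and uniqueness for l.s.c. costs. In section 4 we prove that the critical dimension for nonpolar sets satisfies
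$$d_*(N,K)\sim c_N\,\frac{\log K}{\sqrt K}\qquad(N\text{ fixed},\ K\to\infty),$$
where $c_N$ is explicit and $c_1\approx0.521$. This exceeds the best single-ball exponent by a factor equivalent to $\frac12\log K$. The number $d_*(N,K)$ is also the exact dimension threshold for the discontinuities of the cost to affect uniqueness. Degenerate systems are not treated.

## 2 Linear formulations and polar sets

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Fix $T>0$ and a compact metric space $U$. For a progressively measurable $U$-valued control $u$, consider
$$dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x\in\mathbb R^N.\tag{2.1}$$
The running cost is $f(s,x,v)$. The following assumptions are in force throughout.

**(A1)** The functions $b,\sigma,f$ are bounded and uniformly continuous. Uniformly in the control, $b$ and $\sigma$ are Lipschitz in space and Hölder in time, and $f$ is Lipschitz in space and time.

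**(A2)** There are $\lambda>0$ and $K\ge1$ such that $\lambda I\le\sigma\sigma^*\le K\lambda I$.

### 2.1 Value functions

Set $\mathcal L^v\phi=\partial_t\phi+\frac12\mathrm{Tr}(\sigma\sigma^*(\cdot,v)D^2\phi)+\langle b(\cdot,v),D\phi\rangle$. For $0<t<T$, let $\Theta(t,x)$ be the set of pairs $\gamma=(\gamma^1,\gamma^2)$ of probability measures, on $[t,T]\times\mathbb R^N\times U$ and on $\mathbb R^N$, such that
$$\int\phi(T,\cdot)\,d\gamma^2=\phi(t,x)+(T-t)\int\mathcal L^v\phi(s,y)\,\gamma^1(ds,dy,dv)\quad\text{for all }\phi\in C_b^{1,2}.$$
For a bounded Borel function $g$, the classical and linearized values are
$$V_g(t,x)=\inf_u\mathbb E\Big[\int_t^Tf(s,X_s,u_s)\,ds+g(X_T)\Big],$$
$$\Lambda_g(t,x)=\inf_{\gamma\in\Theta(t,x)}\Big((T-t)\int f\,d\gamma^1+\int g\,d\gamma^2\Big).$$
Itô's formula gives $\Lambda_g\le V_g$. By a *solution* we always mean a bounded continuous viscosity solution of
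$$-\inf_{v\in U}\{\mathcal L^vw+f(\cdot,v)\}=0\quad\text{in }(0,T)\times\mathbb R^N.\tag{2.2}$$
No behaviour at time $T$ is assumed. We use three known facts. The first two also hold for any horizon $T'<T$.

**(F1)** The set $\Theta(t,x)$ is compact, and it is the closed convex hull of the occupational measures of (2.1). If $g$ is bounded and uniformly continuous, then $V_g=\Lambda_g$ (see [15], section 2.1). In that case, this function is the unique uniformly continuous solution with terminal value $g$ (see [12], chapter V). In particular, it does not depend on the stochastic basis.

**(F2)** A *relaxed control* issued from $(t,x)$ is the law of a pair $(X,q)$, where $X$ is continuous, $X_t=x$, each $q_s$ is a probability on $U$, and
$$\phi(s,X_s)-\int_t^s\!\!\int_U\mathcal L^v\phi(r,X_r)\,q_r(dv)\,dr$$
is a martingale in the canonical filtration $(\mathcal F_s)$ for every $\phi\in C_b^{1,2}$. These laws form a compact convex set. Their conditional laws given $\mathcal F_s$ are relaxed controls issued from $(s,X_s)$ (see [8]).

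**(F3)** (Krylov-Safonov estimate; see [22], [7].) There are $C>0$ and $\theta\in(0,1)$ such that every solution satisfies
$$|w(s,y)-w(s',y')|\le C(1+\|w\|_\infty)\Big(\frac{|y-y'|+|s-s'|^{1/2}}{\sqrt{T-s\vee s'}}\Big)^\theta .$$

By (F1) and (F2), $\Theta(t,x)$ is exactly the set of occupational measures of relaxed controls. Write $f_r=\int f(r,X_r,v)\,q_r(dv)$. Conditioning shows that, for every relaxed control, every bounded Borel $g$ and every $s\in[t,T)$,
$$\Lambda_g(s,X_s)\le\mathbb E\Big[\int_s^Tf_r\,dr+g(X_T)\,\Big|\,\mathcal F_s\Big]\quad\text{a.s.}\tag{2.3}$$

### 2.2 Polar sets

**Definition 2.1.** A set is *polar* if it is contained in a Borel set $E$ such that $\gamma^2(E)=0$ for all $(t,x)\in(0,T)\times\mathbb R^N$ and all $\gamma\in\Theta(t,x)$. A property holds *quasi-everywhere* (q.e.) if it holds outside a polar set.

Modifying $g$ on a polar set changes neither $V_g$ nor $\Lambda_g$.

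Put $p=K^{-1/2}$. Let $\mathcal M_p$ be the set of laws of continuous $\mathbb R^N$-valued martingales $(X_t)_{t\ge0}$ with deterministic initial value and
$$d\langle X\rangle_t=a_t\,dt,\qquad p^2I\le a_t\le I.$$
This class is stable under translations and Brownian scaling. It is also stable under conditioning on $\mathcal F_t$ followed by a shift of time. Thus an estimate that is uniform on $\mathcal M_p$ may be applied conditionally and at any scale. Under every $\mathbb P\in\mathcal M_p$,
$$\mathbb E|X_t-X_0|^2\le Nt,\qquad \mathbb P\big(|X_t-X_0|\ge r\sqrt t\big)\le2Ne^{-r^2/(2N)}.\tag{2.4}$$

By (A2), Girsanov's theorem removes the drift of any relaxed control. Hence the law of
$$\big(X_{t+s(T-t)}/\sqrt{K\lambda(T-t)}\big)_{s\in[0,1]}\tag{2.5}$$
is equivalent to the restriction to $[0,1]$ of an element of $\mathcal M_p$.

**Definition 2.2.** The *critical dimension* is
$$d_*(N,K)=\inf\{\dim_HE:\ E\subset\mathbb R^N\text{ Borel},\ \mathbb P(X_1\in E)>0\text{ for some }\mathbb P\in\mathcal M_p\}.$$

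**Remark 2.3.** Borel sets of dimension less than $d_*(N,K)$ are polar for every system satisfying (A1) and (A2). Conversely, consider the *extremal system*, in which $U$ is the set of symmetric matrices $v$ with $pI\le v\le I$, and $\sigma=v$, $b=0$, $f=0$. Then (2.2) is Pucci's equation, and every element of $\mathcal M_p$ yields a relaxed control. For every $s>d_*(N,K)$, this system has a compact nonpolar set of dimension less than $s$.

## 3 A characterization of the discontinuous value function

We pass from convergence along trajectories to nontangential convergence. For Brownian motion and harmonic functions, this strategy is found in [5]. Since our controls need not be Markovian, we first prove a substitute for the doubling estimates of [20].

### 3.1 A doubling property

For a symmetric matrix $a$, set
$$\mathcal A^a\varphi(z)=\mathrm{Tr}(aD^2\varphi(z))+\langle z,D\varphi(z)\rangle.$$
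Let $\mathbb P\in\mathcal M_p$, $y\in\mathbb R^N$ and $Z_t=(X_t-y)/\sqrt{1-t}$. In the time variable $\tau=-\frac12\log(1-t)$, Itô's formula reads
$$d\varphi(Z_t)=\mathcal A^{a_t}\varphi(Z_t)\,d\tau+d(\text{local martingale}).\tag{3.1}$$

**Lemma 3.1.** *Let $R,\beta\ge1$ and $\eta>0$. There is $c=c(N,p,R,\beta,\eta)>0$ such that*
$$\mathbb P\big(|X_{1-r^2}-y|<\eta r,\ |X_1-y|<r\big)\ge c\,\mathbb P\big(|X_1-y|\le5\beta r\big)$$
*for all $\mathbb P\in\mathcal M_p$, all $y$ with $|y-X_0|\le R$ and all $r\in(0,\frac12]$.*

*Proof.* Put
$$\kappa=N/p^2,\qquad\varphi(z)=e^{-|z|^2/(2p^2)},\qquad\psi(z)=(1+|z|^2)^{-(\kappa+2)/2}.$$
For $p^2I\le a\le I$, a direct computation gives $\mathcal A^a\varphi\ge-\kappa\varphi$. Moreover, $\mathcal A^a\psi/\psi\to-(\kappa+2)$ as $|z|\to\infty$, uniformly in $a$. Therefore
$$\mathcal A^a\psi\le-(\kappa+1)\psi+C\varphi .$$
Regard $F=\mathbb E\psi(Z_t)$ and $G=\mathbb E\varphi(Z_t)$ as functions of $\tau$. By (3.1), $G'\ge-\kappa G$ and $(F/G)'\le-F/G+C$ almost everywhere. Since $|Z_0|\le R$, we obtain $F\le C_1G$ for all $t<1$, with $C_1=C_1(N,p,R)$.

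Choose $R'$ such that $\varphi\le\psi/(2C_1)$ on $\{|z|>R'\}$. Then $G\le\mathbb P(|Z_t|\le R')+G/2$. It follows that
$$\mathbb P(|Z_t|\le R')\ge\frac{\mathbb E\psi(Z_t)}{2C_1},\qquad \mathbb P(|Z_t|\le R')\ge\tfrac12e^{-R^2/(2p^2)}(1-t)^{\kappa/2}.\tag{3.2}$$
Take $t$ close to $1$ in the second inequality and rescale $[0,t]$ to $[0,1]$. This gives, for all $R_1,\eta_1>0$,
$$\inf\big\{\mathbb P(|X_1-y|<\eta_1):\ \mathbb P\in\mathcal M_p,\ |y-X_0|\le R_1\big\}>0.\tag{3.3}$$

Now let $t=1-4r^2$. Apply (3.3) conditionally on $[1-r^2,1]$ and on $[t,1-r^2]$, and then use the first inequality in (3.2). We get
$$\mathbb P\big(|X_{1-r^2}-y|<\eta r,\ |X_1-y|<r\big)\ge c\,\mathbb P(|Z_t|\le R')\ge c'\,\mathbb E\psi(Z_t).$$
On the other hand, (2.4) yields
$$\mathbb P\big(|X_1-y|\le5\beta r\mid\mathcal F_t\big)\le2N\exp\Big(-\frac{(|Z_t|-5\beta/2)_+^2}{2N}\Big)\le C\psi(Z_t).$$
Taking expectations completes the proof. $\square$

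The next result says that a trajectory comes close to any set that approaches its endpoint nontangentially.

**Proposition 3.2.** *Let $\Sigma\subset(0,1)\times\mathbb R^N$, $\beta\ge1$ and $\eta>0$. Put $\Sigma_\delta=\{(r,y)\in\Sigma:r<\delta\}$ and*
$$E=\bigcap_{\delta>0}\ \bigcup_{(r,y)\in\Sigma_\delta}B(y,\beta r),\qquad H=\bigcap_{\delta>0}\ \bigcup_{(r,y)\in\Sigma_\delta}\{|X_{1-r^2}-y|<\eta r\}.$$
*Then $\mathbb P(\{X_1\in E\}\setminus H)=0$ for every $\mathbb P\in\mathcal M_p$.*

*Proof.* The unions are open and decrease as $\delta\downarrow0$, so $E$ and $H$ are Borel. Let $B_0$ be the closed ball of centre $X_0$ and radius $\sqrt{2N}$. By (2.4), $\mathbb P(X_1\notin B_0)\le\frac12$.

Fix $\delta\le1/(2\beta)$. The balls $B(y,\beta r)$, $(r,y)\in\Sigma_\delta$, that meet $B_0$ cover $E\cap B_0$. By Vitali's covering lemma, there is a countable disjoint subfamily $B(y_i,\beta r_i)$ such that the balls $B(y_i,5\beta r_i)$ cover $E\cap B_0$. The events
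$$A_i=\{|X_{1-r_i^2}-y_i|<\eta r_i,\ |X_1-y_i|<r_i\}$$
are disjoint. Lemma 3.1, with $R=\sqrt{2N}+1$, gives $\mathbb P(\bigcup_iA_i)\ge c\,\mathbb P(X_1\in E\cap B_0)$. Letting $\delta\downarrow0$, we obtain
$$\mathbb P(H)\ge c\big(\mathbb P(X_1\in E)-\tfrac12\big).$$
The constant depends neither on $\mathbb P$ nor on $\Sigma$. We may therefore condition on $\mathcal F_t$ and rescale $[t,1]$ to $[0,1]$, which gives
$$\mathbb P(H\mid\mathcal F_t)\ge c\big(\mathbb P(X_1\in E\mid\mathcal F_t)-\tfrac12\big),\qquad t<1.$$
As $t\uparrow1$, Lévy's zero-one law yields $1_H\ge c(1_E(X_1)-\frac12)$ almost surely. $\square$

### 3.2 Terminal traces and uniqueness

**Definition 3.3.** A function $w$ has *trace* $\ell$ at $x$ if, for every $\beta>0$, one has $w(s,y)\to\ell$ as $s\uparrow T$ with $|y-x|<\beta\sqrt{T-s}$. We then write $\operatorname{tr}w(x)=\ell$. At the other points we set $\operatorname{tr}w=0$.

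For continuous $w$, the set where the trace exists is Borel, and so is the function $\operatorname{tr}w$.

**Theorem 3.4.** *(Fatou theorem and representation.) Assume (A1) and (A2). Every solution $w$ has a trace quasi-everywhere, and*
$$w=\Lambda_{\operatorname{tr}w}=V_{\operatorname{tr}w}.$$
*Under every relaxed control, $w(s,X_s)\to\operatorname{tr}w(X_T)$ almost surely as $s\uparrow T$. If two solutions satisfy $\operatorname{tr}w_1\le\operatorname{tr}w_2$ q.e., then $w_1\le w_2$.*

*Proof.* 1. Let $T'<T$. By (F3), $w$ is uniformly continuous on $(0,T']\times\mathbb R^N$. By (F1), it is the value function with horizon $T'$ and terminal cost $w(T',\cdot)$.

Fix a relaxed control issued from $(t,x)$. Inequality (2.3), used with the horizons $T'$, shows that $w(s,X_s)+\int_t^sf_r\,dr$ is a bounded continuous submartingale on $[t,T)$. Hence $w(s,X_s)$ converges almost surely to some $\xi$, and
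$$w(t,x)\le\mathbb E\Big[\int_t^Tf_r\,dr+\xi\Big].\tag{3.4}$$

2. We claim that $w$ has trace $\xi$ at $X_T$ almost surely. The claim is unaffected by an equivalent change of measure. Using (2.5), we may assume that the time interval is $[0,1]$ and that the law of $X$ belongs to $\mathcal M_p$. The rescaled function, still denoted by $w$, satisfies (F3) with another constant.

Let $\ell$ and $\eta>0$ be rational, and let $\beta\ge1$ be an integer. Apply proposition 3.2 to
$$\Sigma=\{(r,y):\ w(1-r^2,y)>\ell\}.$$
If the upper limit of $w(1-r^2,y)$, as $r\to0$ with $|y-X_1|<\beta r$, exceeds $\ell$, then $X_1\in E$. Outside a null set, $H$ then occurs, and (F3) gives $\xi\ge\ell-C\eta^\theta$.

There are countably many triples $(\ell,\eta,\beta)$. So, almost surely, the upper limit is at most $\xi$ for every $\beta$. The same argument for $-w$ bounds the lower limit from below, which proves the claim.

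The relaxed control was arbitrary, so the set where $w$ has no trace is polar. Moreover, (3.4) gives $w\le\Lambda_{\operatorname{tr}w}\le V_{\operatorname{tr}w}$.

3. Fix $\varepsilon>0$ and times $t=T_0<T_1<\cdots$ increasing to $T$. We construct a control for (2.1), one interval after another, such that
$$\mathbb E\Big[\int_{T_n}^{T_{n+1}}f(s,X_s,u_s)\,ds+w(T_{n+1},X_{T_{n+1}})\Big]\le\mathbb E\,w(T_n,X_{T_n})+\varepsilon2^{-n-1}.\tag{3.5}$$
The cost on $[T_n,T_{n+1}]$ is uniformly continuous in the initial state, uniformly over controls. Its infimum is $w(T_n,\cdot)$. Partition $\mathbb R^N$ into countably many sufficiently small Borel sets, and choose a nearly optimal control for one point of each set. By (F1), these controls can be taken to depend only on the increments of $W$ after $T_n$. Using the control attached to the set that contains $X_{T_n}$ gives (3.5).

Summing (3.5) over $n$ and using step 2, we get $V_{\operatorname{tr}w}(t,x)\le w(t,x)+\varepsilon$. This proves the representation. The comparison statement follows from it. $\square$

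We can now characterize the value function.

**Theorem 3.5.** *Assume (A1) and (A2), and let $g$ be bounded and Borel.*

1. *The functions $V_g$ and $\Lambda_g$ coincide. Their common value is the largest solution $w$ such that $\operatorname{tr}w\le g$ q.e.*
2. *If $g$ is l.s.c., then $\Lambda_g$ is the unique solution $w$ such that $\operatorname{tr}w=g$ q.e.*

*Proof.* We first observe that
$$\operatorname{tr}\Lambda_g\le g\ \text{ q.e., provided that $\Lambda_g$ is a solution.}\tag{3.6}$$
Indeed, let $s\uparrow T$ along a sequence in (2.3). The left side tends to $\operatorname{tr}\Lambda_g(X_T)$ by theorem 3.4. The right side tends to $g(X_T)$ by martingale convergence.

Suppose that $g$ is l.s.c., and take bounded Lipschitz functions $g_n\uparrow g$. Compactness of $\Theta(t,x)$ gives $\Lambda_{g_n}\uparrow\Lambda_g$. By (F3) the convergence is locally uniform, so $\Lambda_g$ is a solution. Since $\Lambda_g\ge\Lambda_{g_n}$ for all $n$, its trace is at least $g$ wherever it exists. With (3.6), this gives $\operatorname{tr}\Lambda_g=g$ q.e. Theorem 3.4 now yields the second assertion, as well as $\Lambda_g=V_g$.

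For general $g$, let $\mathcal G$ be the set of l.s.c. functions $g'$ with $g\le g'\le\sup g$. By outer regularity, $\int g\,d\mu=\inf_{g'\in\mathcal G}\int g'\,d\mu$ for every probability $\mu$. Exchanging infima, we find
$$V_g=\inf_{g'\in\mathcal G}V_{g'}=\inf_{g'\in\mathcal G}\Lambda_{g'}=\Lambda_g.$$
The set $\mathcal G$ is stable under finite minima. Hence it contains a sequence $g'_n$ such that $\Lambda_{g'_n}\to\Lambda_g$ on a countable dense set. By (F3), the family $(\Lambda_{g'})_{g'\in\mathcal G}$ is locally equicontinuous. Thus $\Lambda_g$ is continuous and the convergence is locally uniform.

Consequently $\Lambda_g$ is a solution, and (3.6) applies. If $w$ is a solution with $\operatorname{tr}w\le g$ q.e., then $w=\Lambda_{\operatorname{tr}w}\le\Lambda_g$. $\square$

Among compact sets, the exceptional sets in theorem 3.4 are exactly the polar ones.

**Proposition 3.6.** *A compact set $E$ is polar if and only if some solution fails to have a trace at every point of $E$.*

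*Proof.* Sufficiency follows from theorem 3.4. Let $E$ be polar. We choose inductively radii $\varepsilon_n\downarrow0$ and times $t_n\to T$ such that the sets $O_n=\{\operatorname{dist}(\cdot,E)<\varepsilon_n\}$ satisfy
$$\gamma^2(O_n)\ge\tfrac78,\qquad\gamma^2(O_{n+1})\le\tfrac18\qquad\text{for all }x\in E,\ \gamma\in\Theta(t_n,x).$$
Given $\varepsilon_n$, the first inequality holds for $t_n$ close to $T$, because the coefficients are bounded.

For the second, let $\chi_\varepsilon=1\wedge(2-\operatorname{dist}(\cdot,E)/\varepsilon)_+$. By (F1), the function $x\mapsto\max_{\gamma\in\Theta(t_n,x)}\int\chi_\varepsilon\,d\gamma^2$ is continuous. Dini's theorem, applied on $\Theta(t_n,x)$ and then on $E$, shows that it tends to $0$ uniformly on $E$ as $\varepsilon\downarrow0$. This provides $\varepsilon_{n+1}$.

Let $g$ be the indicator function of $\bigcup_{n\text{ even}}(O_n\setminus O_{n+1})$. For $x\in E$, the value $\Lambda_g(t_n,x)$ is at least $\frac34-o(1)$ for even $n$ and at most $\frac14+o(1)$ for odd $n$. By theorem 3.5, $\Lambda_g$ is a solution. $\square$

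## 4 The critical dimension

In this section $N$ is fixed, $p=K^{-1/2}$ is small and $L=\log(1/p)$. The symbol $o(1)$ refers to $p\to0$, and constants $C$ depend only on $N$. Define
$$\omega(z)=z^{1-N}e^{-z^2/2}\int_0^zs^{N-1}e^{s^2/2}\,ds,\qquad m_N=\max_{z>0}\omega(z).\tag{4.1}$$

The proof follows a simple picture. A controller who keeps the state near a target loses it at a rate $\alpha$, of order $p$, per unit of logarithmic scale. After each loss, a new target is chosen nearby. Recording the scales at which the losses occur costs entropy $\alpha\log(1/\alpha)$ per unit of scale. We show that this strategy is asymptotically optimal.

### 4.1 A self-similar barrier

The following function is an explicit substitute for the self-similar profiles of [19] and [1].

**Lemma 4.1.** *For small $p$, there are a number $\alpha=(1+o(1))\sqrt{2/\pi}\,p/m_N$ and a $C^2$ function $\Phi:\mathbb R^N\to(0,1]$ with the following properties.*

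1. *$\Phi(0)=1$, $|D\Phi|\le1$ and $\Phi(z)\le Ce^{-|z|}$.*
2. *$\mathcal A^a\Phi\le-\alpha\Phi$ whenever $p^2I\le a\le I$.*
3. *There is a Lipschitz field $\varsigma$ of symmetric matrices, with $pI\le\varsigma\le I$, such that $\mathcal A^{\varsigma(z)^2}\Phi(z)\ge-(1+p)\alpha$ for all $z$.*

*Proof.* Put $\nu(z)=z+(N-1)/z$. Then $\omega'+\nu\omega=1$, and $\omega(z)/z$ extends to a smooth even function equal to $1/N$ at $0$. The derivative $\omega'$ must vanish somewhere, for otherwise $\omega$ would increase while $\omega'=1-\nu\omega\to-\infty$. Let $z_0$ be its first zero.

Since $0\ge\omega''(z_0)=-\nu'(z_0)\omega(z_0)$, the convex function $\nu$ is nondecreasing on $[z_0,\infty)$. On that interval $\omega'\le1-\omega/\omega(z_0)$, so $\omega\le\omega(z_0)$. Therefore
$$m_N=\omega(z_0)=1/\nu(z_0).$$

Set $r_0=pz_0$ and
$$h(r)=\begin{cases}\omega(r/p)/m_N,&0\le r\le r_0,\\[2pt] \exp\Big(-p\displaystyle\int_{r_0}^r\big(\nu(s/p)-\nu(z_0)\big)\,ds\Big),&r\ge r_0.\end{cases}$$
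This function is $C^1$, with $h(r_0)=1$ and $h'(r_0)=0$. It increases on $[0,r_0]$, and is nonincreasing and log-concave on $[r_0,\infty)$.

Since $p\nu(s/p)=s+(N-1)p^2/s$, we have $h(r)\le Ce^{-r}$, and $h(r)\to e^{-r^2/2}$ for each $r>0$ as $p\to0$. Hence $A=(\int_0^\infty h)^{-1}$ tends to $\sqrt{2/\pi}<1$. Define
$$\Phi(z)=A\int_{|z|}^\infty h(s)\,ds,\qquad\alpha=Ap/m_N.$$
The first property follows.

At $r=|z|$, the Hessian of $\Phi$ has the radial eigenvalue $-Ah'$ and the tangential eigenvalues $-Ah/r\le0$. Thus $\mathcal A^a\Phi$ is maximized by $a=p^2I$ when $r\le r_0$, and by $a=p^2I+(1-p^2)\,z\otimes z/r^2$ when $r\ge r_0$. The maximum equals
$$\begin{cases}-A\big(p^2h'+p\nu(r/p)h\big)=-\alpha,&r\le r_0,\\ -A\big(h'+p\nu(r/p)h\big)=-\alpha h,&r\ge r_0.\end{cases}\tag{4.2}$$
By log-concavity, $\Phi/h$ is nonincreasing for $r\ge r_0$. So $\Phi\le h\le1$ there, and the second property follows.

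Finally, take $\varsigma(z)=pI+(1-p)\chi(r)\,z\otimes z/r^2$, where $\chi$ is $0$ on $[0,r_0]$, is $1$ on $[r_0+\delta,\infty)$, and is affine in between. Then $\mathcal A^{\varsigma^2}\Phi$ falls short of (4.2) by at most $A\sup_{[r_0,r_0+\delta]}|h'|$. This is at most $p\alpha$ if $\delta\in(0,p)$ is small enough. $\square$

Let $\mathbb P\in\mathcal M_p$ and $\rho>0$. By the second property,
$$(1+\rho^2-t)^{-\alpha/2}\,\Phi\big((X_t-y)/\sqrt{1+\rho^2-t}\big)$$
is a supermartingale on $[0,1]$. Take $\rho=\varepsilon/p$ and use $\Phi\ge1-p$ on $\{|z|\le p\}$. We obtain
$$\mathbb P(|X_1-y|\le\varepsilon)\le\frac{(\varepsilon/p)^\alpha}{1-p}\qquad(y\in\mathbb R^N,\ \varepsilon>0).\tag{4.3}$$

**Remark 4.2.** The exponent in (4.3) is optimal up to a factor $1+o(1)$. Indeed, let $\Psi=\Phi^{1+\sqrt p}$. For $r\ge r_0+\delta$, the quantity $\mathcal A^{\varsigma^2}\Psi$ has the sign of $\sqrt p\,A^2h-\alpha\Phi\ge0$. For $r\le r_0+\delta$, we have $\Phi=1-o(1)$. Hence $\mathcal A^{\varsigma^2}\Psi\ge-(1+o(1))\alpha\Psi$ everywhere. Under the feedback $\varsigma$, started at $y$, this gives $\mathbb E\Psi(Z_t)\ge(1-t)^{(1+o(1))\alpha/2}$. The assertion follows from the decay of $\Psi$ and (2.4). Adding single-ball estimates therefore cannot reach dimensions beyond $(1+o(1))\alpha$.

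### 4.2 The lower estimate

We first show that almost $1/p$ targets are no easier to hit than a single one. Put
$$M=\Big\lfloor\frac1{pL^3}\Big\rfloor,\qquad n=\Big\lfloor\frac1{pL^{5/2}}\Big\rfloor,\qquad\varepsilon_0=e^{-nL^2}.$$
Then $\log M\sim L$ and $M/n\to0$, and $\alpha nL^2$ is of order $L^{-1/2}$.

**Lemma 4.3.** *There is a number $\vartheta=(1-o(1))\,\alpha nL^2$ such that*
$$\mathbb P\big(\operatorname{dist}(X_1,S)\le\varepsilon_0\big)\le1-\vartheta$$
*for all $\mathbb P\in\mathcal M_p$ and all sets $S\subset\mathbb R^N$ with at most $M$ points.*

*Proof.* For $0\le i\le n$, let $r_i=e^{-iL^2}$ and $P_i=\mathbb P(\operatorname{dist}(X_1,S)\le r_i)$. At level $i$, join two points of $S$ if their distance is at most $r_i$. The partition of $S$ into connected components becomes finer as $i$ increases. So it is the same at levels $i$ and $i+1$ for at least $n-M$ indices $i<n$.

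Fix such an index. The components have diameter at most $(M-1)r_{i+1}$, and their mutual distances exceed $r_i$. Choose a point $y_k$ in each component. If $\operatorname{dist}(X_1,S)\le r_{i+1}$, then $|X_1-y_k|\le Mr_{i+1}\le r_i/8$ for some $k$.

Let $t=1-p^2r_i^2$. The events $B_k=\{|X_t-y_k|\le r_i/4\}$ are disjoint. By (4.3) and scaling,
$$\mathbb P\big(|X_1-y_k|\le Mr_{i+1}\mid\mathcal F_t\big)\le\frac{(Mp^{-2}e^{-L^2})^\alpha}{1-p}\le\zeta:=\frac{e^{-\alpha(L^2-3L)}}{1-p},$$
and $\zeta=e^{-(1-o(1))\alpha L^2}<1$. By (2.4), the event $\{|X_1-X_t|>r_i/8\}$ has probability at most $e_p=2N\exp(-1/(128Np^2))$.

Outside this event, $|X_1-y_k|\le Mr_{i+1}$ implies $B_k$, and $B_k$ implies $\operatorname{dist}(X_1,S)\le r_i$. Consequently
$$P_{i+1}\le e_p+\zeta\sum_k\mathbb P(B_k)\le\zeta P_i+2e_p.$$
For the remaining indices we use $P_{i+1}\le P_i$. Altogether,
$$P_n\le\zeta^{\,n-M}+2ne_p=1-(1-o(1))\,\alpha nL^2.\qquad\square$$

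We now repeat this estimate over successive blocks of scales. The use of a martingale law of large numbers across scales is in the spirit of the local entropy averages of [17].

**Proposition 4.4.** *One has $d_*(N,K)\ge(1-o(1))\,\alpha L$.*

*Proof.* Let $\mathbb P\in\mathcal M_p$, and let $\mu$ be the law of $X_1$. Put
$$\varepsilon=\frac{\varepsilon_0}{4\log M},\qquad t_j=1-\varepsilon^{2j},\qquad\rho_j=\sqrt{t_{j+1}-t_j}=\varepsilon^j\sqrt{1-\varepsilon^2}.$$
Define
$$I_j=\int e^{-|y-X_{t_j}|/\rho_j}\,\mu(dy),\qquad\pi_j(dy)=I_j^{-1}e^{-|y-X_{t_j}|/\rho_j}\,\mu(dy),\qquad\xi_j=\frac{|X_{t_{j+1}}-X_{t_j}|}{\rho_j}.$$
Since $\rho_{j+1}\le\rho_j/2$, the triangle inequality gives
$$\frac{I_{j+1}}{I_j}\le e^{\xi_j}\int e^{-|y-X_{t_{j+1}}|/(2\rho_{j+1})}\,\pi_j(dy).\tag{4.4}$$

Let $r=2\rho_{j+1}\log M=\varepsilon_0\rho_j/2$. Call a point $x$ *heavy* if $\pi_j(B(x,r))>1/M$. A maximal set of heavy points whose balls $B(x,r)$ are disjoint has fewer than $M$ elements. Every heavy point lies within distance $\varepsilon_0\rho_j$ of this set.

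Let $A_j$ be the event that $X_{t_{j+1}}$ is not heavy. The measure $\pi_j$ is known at time $t_j$. So lemma 4.3, applied to the conditional law on $[t_j,t_{j+1}]$, gives $\mathbb P(A_j\mid\mathcal F_{t_j})\ge\vartheta$.

The integral in (4.4) is always at most $1$. On $A_j$, it is at most $1/M+e^{-r/(2\rho_{j+1})}=2/M$. Hence
$$\log I_{j+1}-\log I_j\le\xi_j-1_{A_j}\log(M/2).$$
We have $\mathbb E[\xi_j^2\mid\mathcal F_{t_j}]\le N$. The strong law for martingale differences bounded in $L^2$ yields
$$\limsup_{j\to\infty}\frac{\log I_j}{j}\le-\Delta\quad\text{a.s.},\qquad\Delta:=\vartheta\log(M/2)-\sqrt N.$$

By (2.4) and the Borel-Cantelli lemma, $|X_1-X_{t_j}|/(j\rho_j)\to0$ almost surely. Also,
$$\mu(B(X_1,\rho_j))\le\exp\big(1+|X_1-X_{t_j}|/\rho_j\big)\,I_j.$$
The radii $\rho_j$ decrease geometrically, so we conclude that
$$\liminf_{\rho\to0}\frac{\log\mu(B(x,\rho))}{\log\rho}\ge\frac{\Delta}{\log(1/\varepsilon)}\quad\text{for }\mu\text{-a.e. }x.$$
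By the mass distribution principle (see [11], chapter 10), $\mu$ vanishes on every Borel set of dimension less than $\Delta/\log(1/\varepsilon)$.

Finally, $\vartheta\log(M/2)\sim\alpha nL^3\to\infty$ and $\log(1/\varepsilon)\sim nL^2$. Thus $\Delta/\log(1/\varepsilon)=(1-o(1))\,\alpha L$. $\square$

### 4.3 The upper estimate and the uniqueness threshold

**Proposition 4.5.** *One has $d_*(N,K)\le(1+o(1))\,\alpha L$.*

*Proof.* We construct a state $X$ and a piecewise constant target $Y$, both starting at $0$. Let $W$ be an $N$-dimensional Brownian motion, and set
$$dX_t=\varsigma(Z_t)\,dW_t,\qquad Z_t=\frac{X_t-Y_t}{\sqrt{1-t}}.$$
The target jumps whenever $|Z|$ reaches $L$. Suppose that this happens when $e^{-j-1}<\sqrt{1-t}\le e^{-j}$. We then add to $Y$ a vector of the lattice $e^{-j-1}(L\sqrt N)^{-1}\mathbb Z^N$ that brings it nearest to $X_t$, with a fixed rule for ties.

After the jump, $|Z_t|\le1/L$. The jump has length at most $(L+1)e^{-j}$. For given $j$, it therefore takes at most $Q=(CL^2)^N$ values, where we include the value $0$.

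Between jumps, the equation has Lipschitz coefficients on compact subintervals of $[0,1)$. Since $\varsigma$ is bounded, $X$ would have a limit at any accumulation point of the jump times. Such a point cannot lie before time $1$, because $|Z|$ passes from at most $1/L$ to $L$ between consecutive jumps. Thus $X$ is defined on $[0,1]$. Continued afterwards as a Brownian motion, it has a law in $\mathcal M_p$.

For an integer $k$, let $J_k$ be the number of jumps strictly before $s_k=1-e^{-2k}$. By lemma 4.1, each jump increases $\Phi(Z)$ by at least $1-1/L-Ce^{-L}$. Between jumps, we use (3.1) and the third property in that lemma. Since $\Phi\le1=\Phi(Z_0)$, localization gives
$$(1-1/L-Ce^{-L})\,\mathbb EJ_k\le(1+p)\,\alpha k.$$
Hence $\mathbb EJ_k\le\alpha'k$, where $\alpha'=(1+o(1))\alpha$ does not depend on $k$. Put $\beta=(1+1/L)\alpha'$ and $m=\lceil\beta k\rceil$. Markov's inequality yields
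$$\mathbb P(J_k\le m)\ge\frac1{L+1}.$$

On this event, $Y_{s_k-}$ is determined by a nondecreasing list of $m$ indices in $\{0,\dots,k-1\}$ and by the corresponding jumps, completed with zero jumps if necessary. It therefore belongs to a deterministic set $S_k$ with
$$\#S_k\le\binom{k+m}{m}Q^m\le\Big(\frac{e(k+m)Q}{m}\Big)^m.$$
Consequently
$$\limsup_{k\to\infty}\frac{\log\#S_k}{k}\le\bar d:=\beta\log\frac{e(1+\beta)Q}{\beta}.$$
Since $\log(1/\beta)=L+O(1)$ and $\log Q=O(\log L)$, we have $\bar d=(1+o(1))\,\alpha L$.

Let $E_k$ be the union of the closed balls of radius $ke^{-k}$ centred on $S_k$. We have $|X_{s_k}-Y_{s_k-}|\le Le^{-k}$ and $\mathbb E|X_1-X_{s_k}|^2\le Ne^{-2k}$. It follows that
$$\liminf_{k\to\infty}\mathbb P(X_1\in E_k)\ge\frac1{L+1}.$$
So $E=\limsup_kE_k$ satisfies $\mathbb P(X_1\in E)>0$. For every $s>\bar d$, the series $\sum_k\#S_k\,(ke^{-k})^s$ converges. Hence $\dim_HE\le\bar d$. $\square$

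Combining propositions 4.4 and 4.5 with the value of $\alpha$ and with $L=\frac12\log K$, we obtain the main result of this section.

**Theorem 4.6.** *(Critical dimension.) For every fixed $N\ge1$, with $m_N$ given by (4.1),*
$$\lim_{K\to\infty}\frac{\sqrt K}{\log K}\,d_*(N,K)=c_N:=\frac1{\sqrt{2\pi}\,m_N}.$$

For $N=1$, $m_1\approx0.765$ is $\sqrt2$ times the maximum of Dawson's integral, and $c_1\approx0.521$.

We finish with the usual, pointwise form of the terminal condition. Say that a solution $w$ *attains* $g$ if $w(s,y)\to g(x)$ as $(s,y)\to(T,x)$, at every continuity point $x$ of $g$.

**Corollary 4.7.**

1. *Assume (A1) and (A2). Let $g$ be bounded and Borel, with a discontinuity set of Hausdorff dimension less than $d_*(N,K)$. Then $V_g=\Lambda_g$ is the only solution that attains $g$.*
2. *Let $d_*(N,K)<s\le N$. For the extremal system, there is a bounded l.s.c. function $g$, with a discontinuity set of dimension less than $s$, that is attained by two different solutions.*

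*Proof.* Since $b$, $\sigma$ and $f$ are bounded, $\Lambda_g$ always attains $g$. In the first case, the discontinuity set is Borel and polar. Any solution that attains $g$ has trace $g$ q.e., so it equals $\Lambda_g$ by theorem 3.4.

In the second case, remark 2.3 provides a compact nonpolar set $E$ with $\dim_HE<s$. This set has empty interior, so $g=-1_E$ is discontinuous exactly on $E$. Both $0$ and $\Lambda_g$ are solutions that attain $g$. They differ because $E$ is not polar. $\square$

**Remark 4.8.** For large $K$, theorem 4.6 gives $d_*(N,K)<N$. The extremal system then has a compact nonpolar set $E$ of Lebesgue measure zero. This shows that two features of section 3 cannot be dropped.

1. The solutions $0$ and $\Lambda_{-1_E}$ are different, but their traces agree almost everywhere. So the comparison in theorem 3.4 requires the traces to be ordered quasi-everywhere.
2. For the upper semicontinuous cost $g=1_E$, a constant control gives $\Lambda_g=0$. By theorem 3.4, no solution has trace $g$ q.e. So the inequality in the first part of theorem 3.5 cannot be replaced by an equality for general Borel costs.
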